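# Sparse Dimensionality Reductions That Preserve Volumes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magen and Zouzias showed that a Gaussian matrix with $O(\max\{k/\varepsilon,\varepsilon^{-2}\log n\})$ rows preserves the volume of every set $S$ of at most $k$ out of $n$ given points in $\mathbb R^n$, up to a factor $(1\pm\varepsilon)^{|S|-1}$. They asked whether a sign matrix or a fast transform can do the same. We obtain their guarantee, in the same dimension, from a random matrix with only $O(\varepsilon^{-1}\log n)$ nonzero entries per column, for every $k$. This is the sparsity that Kane and Nelson achieve for distances, whereas earlier constructions for volumes use $\Omega(k)$ entries per column. The entries have $O(\log n)$ bits. For small fixed $\varepsilon$, and $k$ between $\varepsilon^{-1}\ln n$ and a small power of $n$, the dimension is optimal up to a constant, and so are the sparsity and the fixed-point precision in that dimension. We also settle the question about sign matrices: for fixed $\varepsilon$, $\Theta(k\log n/\log k)$ rows are necessary and sufficient.

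## 1 Introduction

The Johnson–Lindenstrauss lemma [13] places any $n$ Euclidean points in dimension $O(\varepsilon^{-2}\log n)$ while keeping their distances within a factor $1\pm\varepsilon$. A distance is the volume of a two-point set, and Magen [16] extended the lemma to larger sets. Call a matrix $B$ *$(k,\varepsilon)$-volume preserving* on a set $P$ if

$$(1-\varepsilon)^{|S|-1}\,\mathrm{vol}(S)\le \mathrm{vol}(BS)\le(1+\varepsilon)^{|S|-1}\,\mathrm{vol}(S)$$

for all $S\subseteq P$ with $2\le |S|\le k$. Magen achieved this with $O(k\varepsilon^{-2}\log n)$ rows. Magen and Zouzias [17] found that a Gaussian matrix needs only $O(\max\{k/\varepsilon,\varepsilon^{-2}\log n\})$ rows, a result later used to speed up volume sampling [8].

Their proof relies on the exact distribution of a Gaussian determinant, and hence on rotational invariance. They closed by asking whether the cheaper projections used for distances, namely $\pm1$ matrices [1] and the fast transform of Ailon and Chazelle [2], attain the same dimension. We show that a very sparse projection does.

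**Theorem 1 (Main theorem).** *Let $0<\varepsilon\le1/2$ and $2\le k\le n$. There is a random real $d\times n$ matrix $B$, whose distribution depends only on $n,k,\varepsilon$, such that*

1. *$d=O(\max\{k/\varepsilon,\varepsilon^{-2}\log n\})$;*
2. *every column has $O(\varepsilon^{-1}\log n)$ nonzero entries, each a fixed-point number with $O(\log n)$ bits;*
3. *for every $n$-point set $P\subset\mathbb R^n$, with probability at least $1-1/n$, the matrix $B$ is $(k,\varepsilon)$-volume preserving on $P$.*

*The implied constants are absolute, and $B$ can be sampled in randomized polynomial time.*

A vector is therefore embedded with $O(\varepsilon^{-1}\log n)$ operations per nonzero coordinate, however large $k$ is. The matrix is the block construction of Kane and Nelson [14], with each random sign replaced by a random point of the unit circle.

The natural route to such a result would be to preserve all lengths in each of the roughly $n^k$ flats spanned by the points. That route cannot give Theorem 1, even if the dimension is increased by a logarithmic factor. On the *regular set* $\{0,e_1,\dots,e_n\}$ it amounts to the restricted isometry property, which forces $\Omega(\min\{k,n/d\})$ nonzero entries in some column [5,19]. In particular, every earlier volume preserving construction that we know of has column sparsity $\Omega(k)$.

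The dimension in Theorem 1 must be at least $k-1$. It must also be $\Omega(\varepsilon^{-2}\log n)$ when $\varepsilon\ge n^{-0.49}$, by Larsen and Nelson [15]. The other two parameters obey the following bounds.

**Theorem 2.** *Let $0<\varepsilon\le 1/2$ and $2\le k\le n$, and let $B$ be a real $d\times n$ matrix that is $(k+1,\varepsilon)$-volume preserving on the regular set.*

*(a) If $\varepsilon\le1/32$ and $k\ge\varepsilon^{-1}\ln n$, then the number of nonzero entries in some column is at least*
$$\frac1{32\varepsilon}\left(\frac{\ln(n/k)}{\ln(6d/(\varepsilon k))}-1\right).$$

*(b) If $B$ is a scalar multiple of a matrix with integer entries in $[-q,q]$, then*
$$d\ge \frac{k\ln(n/k)}{3\ln(qk+1)}.$$

Fix $\varepsilon\le 1/32$ and let $\varepsilon^{-1}\ln n\le k\le n^{c}$, with $c=c(\varepsilon)>0$ small. In the dimension of Theorem 1, both $\Omega(\log n)$ entries per column and $\Omega(\log n)$ bits of fixed-point precision are then necessary. Part (b) with $q=1$ also shows that matrices of signs, sparse or dense, cannot in general replace Gaussian ones. We determine how much a dense sign matrix loses.

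**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$, $2\le k\le n$ and*
$$d\ge C\max\left\{\frac k\varepsilon,\ \frac{\ln n}{\varepsilon^2},\ \frac{k\ln n}{\ln k}\right\}.$$
*For every $n$-point set $P\subset\mathbb R^n$, a $d\times n$ matrix of independent uniform $\pm d^{-1/2}$ entries is $(k,\varepsilon)$-volume preserving on $P$ with probability at least $1-1/n$.*

Together with Theorem 2(b) and the bound $d\ge k-1$, this shows that for fixed $\varepsilon$ the right number of rows for sign matrices is $\Theta(k\log n/\log k)$.

The starting point of our proof is an observation from [17]. A union bound over all subsets is affordable if the probability of distorting a $j$-dimensional volume is $n^{-\Omega(j)}$. A sparse matrix with random positions does not have such a tail, since a few columns can collide with a probability that does not decrease with $j$. We therefore *fix* the positions, choosing them to form an expander, and use only the randomness of the phases.

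The main step is an exponential moment bound for a regularized determinant (Lemma 3). We integrate by parts over the phases, and expansion turns the resulting identity into a differential inequality in the regularization parameter. The resulting bound deteriorates slowly as the regularization is removed, so a polynomial lower bound on the smallest singular value is enough to finish.

Sparse Johnson–Lindenstrauss transforms were developed in [7,14]. Sparse embeddings of a single subspace are studied in [6,12,18], and embeddings of unions of subspaces, with bounds depending on coherence, in [4]. Tropp has used the block construction with random phases to bound the smallest singular value on one subspace (see the account in [12]). The threshold for linear independence of all $k$-sets of columns of a random sign matrix was studied by Ferber, Sah, Sawhney and Zhu [10], and the pigeonhole argument in Theorem 2(b) is classical. Theorem 2(a) adapts a counting argument from [19].

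We also borrow several general tools. Integration by parts under a tilted measure is the Dyson–Schwinger method of random matrix theory [11]. Treating the smallest singular value of a determinant separately is standard in work on the circular law [22]. Our estimates for that singular value use the division into nearly sparse and spread vectors, as in [20], and the $\ell_1$ argument for expanders of [3].

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf i$ for the imaginary unit. The vector $y_T$ agrees with $y$ on $T$ and vanishes elsewhere. We use the standard fact that the unit ball and the unit sphere of an $h$-dimensional real normed space have $\eta$-nets of size at most $(1+2/\eta)^h$.

For a set $S$ of $j+1$ points, $\mathrm{vol}(S)$ is the $j$-dimensional volume of its convex hull. Linear maps keep sets of volume zero at volume zero. If $\mathrm{vol}(S)>0$, let the columns of the $n\times j$ matrix $U$ be an orthonormal basis of the span $W$ of the differences of points of $S$. For every real matrix $B$,

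$$\frac{\mathrm{vol}(BS)}{\mathrm{vol}(S)}=\det(U^TB^TBU)^{1/2}. \tag{1}$$

Let $\varphi(x)=x-1-\ln x\ge0$. A positive definite $j\times j$ matrix $G$ with eigenvalues $g_1,\dots,g_j$ satisfies

$$\ln\det G=(\operatorname{tr}G-j)-\sum_a\varphi(g_a). \tag{2}$$

**The construction.** Let $0<\theta\le1/100$ and let $s\ge10\theta^{-1}\ln n$ be an integer. Put

$$\kappa=\max\{2,\lceil 20k/s\rceil\},\qquad b=\lceil8\kappa/\theta\rceil,\qquad m=sb,\qquad \delta=e^{-\theta s}.$$

Then $160k/\theta\le m\le 9(2s+20k)/\theta$. Until Section 5 we assume $m\le n$. This implies $n>1000$ and $\delta\le n^{-10}\le\theta$.

A *pattern* assigns to every column $i\in[n]$ a set $\Gamma(i)\subset[m]$ of $s$ rows. The pairs $(r,i)$ with $r\in\Gamma(i)$ are its *edges*. For $T\subseteq[n]$ and $R\subseteq[m]$, let $\Gamma(T)=\bigcup_{i\in T}\Gamma(i)$, and let $E(T,R)$ count the edges between $T$ and $R$.

**Definition 1 (Good pattern).** *A pattern is good if*

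- *(P1) $|\Gamma(T)|\ge(1-\theta)s|T|$ whenever $|T|\le\kappa$;*
- *(P2) $E(T,R)\le\theta sj$ whenever $|T|=|R|=j\le k$.*

Given a pattern, let $A$ be the complex $m\times n$ matrix with $A_{ri}=e^{\mathbf i\alpha_{ri}}/\sqrt s$ on the edges and zero elsewhere. The angles $\alpha_{ri}$ are independent and uniform in $[0,2\pi)$. Let $\tilde A$ be the real $2m\times n$ matrix obtained by stacking $\operatorname{Re}A$ on $\operatorname{Im}A$.

**Lemma 1.** *Divide the rows into $s$ blocks of size $b$, and let each column choose one row in each block, uniformly and independently. The pattern is good with probability at least $1-n^{-7}$.*

*Proof.* We use the Chernoff bound $\Pr[X\ge x]\le(e\,\mathbb EX/x)^x$ for a sum $X$ of independent indicators.

Fix $T$ with $|T|\le\kappa$ and reveal its $s|T|$ edges one at a time. Each hits a previously used row with conditional probability at most $\kappa/b\le\theta/8$. The number of such repeats is thus dominated by a binomial variable. So (P1) fails for $T$ with probability at most $(e/8)^{\theta s|T|}\le n^{-10|T|}$.

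For fixed $T,R$ of size $j$, the variable $E(T,R)$ is a sum of independent indicators with mean $sj^2/m\le\theta sj/160$. So (P2) fails for this pair with probability at most $n^{-10j}$. The total failure probability is at most $\sum_{h\ge1}(n^h+n^{2h})n^{-10h}\le n^{-7}$. □

The next lemma says that a small total weight on the rows cannot be concentrated on the neighbourhoods of many columns.

**Lemma 2.** *Fix a good pattern and an integer $1\le j\le k$. Let $\ell\in[0,1]^m$ and $w\in[0,1]^n$ each have coordinate sum at most $j$, and put $\mu_i=\frac1s\sum_{r\in\Gamma(i)}\ell_r$. Then*
$$\sum_iw_i\mu_i\le\theta j\qquad\text{and}\qquad\sum_i\left(\mu_i-\tfrac1{16}\right)_+\le\frac js .$$

*Proof.* Both expressions are convex and nondecreasing in $\ell$, and the first is linear and nondecreasing in $w$. We may therefore take $\ell$ and $w$ to be indicators of sets of size $j$. The first inequality is then (P2).

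For the second, let $R$ be the support of $\ell$ and let $T=\{i:\mu_i>1/16\}$. A set $T'$ of at most $\kappa$ columns sends at least $(1-\theta)s|T'|-j$ edges outside $R$, so $E(T',R)\le j+\theta s|T'|$. Split $T$ into $\lceil|T|/\kappa\rceil$ such sets. Since $j/\kappa\le s/20$,
$$E(T,R)\le\left(1+\frac{|T|}\kappa\right)j+\theta s|T|\le j+\frac{s|T|}{16}.$$
Dividing by $s$ gives the claim. □

## 3 A Good Pattern Preserves Regularized Volume

In this section and the next, we fix a good pattern and a subspace $W\subset\mathbb R^n$ of dimension $1\le j\le k$. Only the angles are random. Let $U$ be an orthonormal basis matrix of $W$, with rows $u_1^T,\dots,u_n^T$. Thus $\|u_i\|\le1$ and $\sum_iu_iu_i^T=I$. Put $Z=AU$ and $G=Z^*Z$.

For $0\le t<1$, define
$$G_t=(1-t)I+tG,\qquad D_t=\operatorname{tr}G_t-j-\ln\det G_t .$$
The trace of $G$ is a quadratic form in the phases and is easy to control (Lemma 7 in the Appendix). The difficulty lies in $D_t$.

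**Lemma 3.** *For every $0\le t<1$,*
$$\mathbb E\exp(sD_t/4)\le e^{4\theta sj}\,(1-t)^{-2j}.$$

*Proof.* Fix $0<t<1$ and write $D=D_t$ and $K=G_t^{-1}$. If $x_1,\dots,x_j$ are the eigenvalues of $G_t$, put
$$Q=\operatorname{tr}\big((G_t-I)(I-K)\big)=\sum_a\frac{(x_a-1)^2}{x_a}.$$
Since $t(G-I)=G_t-I$, we have

$$t\,\frac{d}{dt}D_t=Q. \tag{3}$$

We will bound the gradient and the Laplacian of $D$, as a function of the angles, in terms of the same quantity $Q$.

For an edge $(r,i)$, let $\partial$ denote differentiation in $\alpha_{ri}$, and let $Y=A_{ri}e_ru_i^T$ be the contribution of this edge to $Z$. Then $\partial Z=\mathbf iY$ and $\partial^2Z=-Y$, so
$$\partial G=\mathbf i(Z^*Y-Y^*Z),\qquad \partial^2G=2Y^*Y-Z^*Y-Y^*Z .$$
Moreover,
$$\partial D=t\operatorname{tr}\big((I-K)\,\partial G\big),\qquad
\partial^2D=t\operatorname{tr}\big((I-K)\,\partial^2G\big)+t^2\,\|K^{1/2}(\partial G)K^{1/2}\|_F^2 .$$
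Sums without an index below run over all edges.

*The gradient.* We have $|\partial D|\le 2ts^{-1/2}\,|u_i^T(I-K)Z^*e_r|$. The last factor is the modulus of entry $(i,r)$ of $U(I-K)Z^*$. Summing over all entries and using $t^2G\preceq G_t$ gives

$$\sum(\partial D)^2\le\frac{4t^2}s\operatorname{tr}\big((I-K)^2G\big)\le\frac4s\operatorname{tr}\big((I-K)^2G_t\big)=\frac{4Q}s. \tag{4}$$

*The Laplacian.* Since $\sum Y=Z$ and $\sum Y^*Y=I$, we have $\sum\partial^2G=2(I-G)$. The first term of $\partial^2D$ therefore sums to $-2Q$.

For the second term, let $\ell_r$ be the $r$-th diagonal entry of $tZKZ^*$. This matrix has rank at most $j$. Its nonzero eigenvalues have the form $tg/(1-t+tg)\in[0,1]$, with $g$ an eigenvalue of $G$. Hence $\ell\in[0,1]^m$ and $\sum_r\ell_r\le j$. Define $\mu_i$ as in Lemma 2. For each edge,
$$t^2\|K^{1/2}(\partial G)K^{1/2}\|_F^2\le4t^2\|K^{1/2}Z^*YK^{1/2}\|_F^2=\frac{4t}s\,\ell_r\,u_i^TKu_i .$$
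Consequently

$$\sum\partial^2D\le-2Q+4t\sum_i\mu_i\,u_i^TKu_i. \tag{5}$$

Split $\mu_i$ as $\min\{\mu_i,\frac1{16}\}+(\mu_i-\frac1{16})_+$. The inequality $1\le 2x+2(x-1)^2$ gives $K\preceq2I+2(G_t-I)^2K$. By Lemma 2 with $w_i=\|u_i\|^2$,
$$\sum_i\min\{\mu_i,\tfrac1{16}\}\,u_i^TKu_i\le2\sum_i\mu_i\|u_i\|^2+\frac18\operatorname{tr}\big((G_t-I)^2K\big)\le2\theta j+\frac Q8 .$$
Since $\|K\|\le1/(1-t)$, Lemma 2 also gives
$$\sum_i(\mu_i-\tfrac1{16})_+\,u_i^TKu_i\le\frac j{s(1-t)} .$$
Substituting into (5), we obtain, for every value of the angles,

$$\sum\partial^2D\le-\frac32Q+t\left(8\theta j+\frac{4j}{s(1-t)}\right). \tag{6}$$

*Integration by parts.* The function $F=e^{sD/4}$ is smooth and periodic in every angle, so $\mathbb E\,\partial^2F=0$. Summing over the edges and using (4) and (6),
$$0=\mathbb E\left[F\left(\sum\partial^2D+\frac s4\sum(\partial D)^2\right)\right]\le-\frac12\,\mathbb E[FQ]+t\left(8\theta j+\frac{4j}{s(1-t)}\right)\mathbb EF .$$
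By (3), it follows that
$$\frac d{dt}\ln\mathbb E\,e^{sD_t/4}=\frac s{4t}\cdot\frac{\mathbb E[FQ]}{\mathbb EF}\le4\theta sj+\frac{2j}{1-t}.$$
Differentiation under the expectation is justified by smoothness on a compact torus. Integrating from $t=0$, where $D_0=0$, proves the lemma. □

**Remark:** The exponent of $1-t$ in Lemma 3 does not depend on $s$, while the trivial bound on $(\det G_t)^{-s/4}$ is $(1-t)^{-sj/4}$. The saving comes from the term $j/s$ in Lemma 2. It allows us to take $1-t$ exponentially small in $\theta s$ at the price of a constant factor in the exponent.

## 4 Extension to the True Volume

To pass from $G_t$ to $G$, we must exclude extremely small eigenvalues. A crude estimate suffices. Expansion prevents a nearly sparse vector from being annihilated, whatever the angles are. Any other vector meets so many rows that a net argument applies.

**Lemma 4.** *With probability at least $1-e^{-\theta sj}$, we have $G\succeq\delta^2I$.*

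*Proof.* We first show that every unit vector $y\in\mathbb C^n$ satisfies

$$\Pr[\|Ay\|<2\delta]\le\delta^{9k}. \tag{7}$$

Let $T$ index the $\kappa$ coordinates of $y$ of largest modulus.

Suppose first that $|y_i|<n^{-3}$ for some $i\in T$. Then $\|y-y_T\|_1\le n^{-2}$. The columns of $A$ are unit vectors, so $\|A(y-y_T)\|\le n^{-2}$.

Order $T$ by decreasing $|y_i|$. Call an edge $(r,i)$ with $i\in T$ *late* if $r$ is adjacent to an earlier column of $T$. By (P1), for every $h$, the first $h$ columns have at most $\theta sh$ late edges. Summation by parts gives $\sum_{(r,i)\text{ late}}|y_i|\le\theta s\|y_T\|_1$. Each row of $\Gamma(T)$ has exactly one edge to $T$ that is not late. The triangle inequality in each row therefore yields
$$\|Ay_T\|_1\ge(1-2\theta)\sqrt s\,\|y_T\|_1\ge1 .$$
Thus $\|Ay\|\ge n^{-1/2}-n^{-2}\ge2\delta$ for all values of the angles.

Suppose instead that $|y_i|\ge n^{-3}$ for all $i\in T$. For $r\in\Gamma(T)$, choose a neighbour $i\in T$ and condition on the other angles of row $r$. Then $(Ay)_r$ is uniform on a circle of radius at least $n^{-3}s^{-1/2}\ge n^{-7/2}$. A uniform point on a circle of radius $\rho$ lies in a given disc of radius $\eta$ with probability at most $\eta/\rho$. Hence
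$$\Pr[|(Ay)_r|<2\delta]\le2\delta n^{7/2}\le\delta^{1/2}.$$
The rows are independent, and $|\Gamma(T)|\ge(1-\theta)s\kappa\ge 18k$. This proves (7).

Now take a $(\delta/\sqrt n)$-net of the unit sphere of the complex span of $W$, of size at most $(3\sqrt n/\delta)^{2j}\le\delta^{-3j}$. Except with probability $\delta^{9k-3j}\le\delta^j$, every net point satisfies $\|Ay\|\ge2\delta$. Since $\|A\|\le\|A\|_F=\sqrt n$, every point of the sphere then satisfies $\|Ay\|\ge\delta$. □

We can now state the result for a single subspace.

**Theorem 4.** *Take the parameters of Section 2, with $m\le n$, and any good pattern. Let $W\subset\mathbb R^n$ have dimension $1\le j\le k$ and orthonormal basis matrix $U$. With probability at least $1-4e^{-\theta sj}$ over the angles,*
$$1-27\theta\le\det(U^T\tilde A^T\tilde AU)^{1/(2j)}\le1+4\theta,$$
*and $\|\tilde Ay\|\ge\delta\|y\|$ for all $y\in W$.*

*Proof.* Take $t=1-\delta^3$. Lemma 3 gives $\mathbb Ee^{sD_t/4}\le e^{10\theta sj}$, so $\Pr[D_t>44\theta j]\le e^{-\theta sj}$. By this and Lemmas 4 and 7, with the stated probability we have
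$$D_t\le44\theta j,\qquad G\succeq\delta^2I,\qquad|\operatorname{tr}G-j|\le8\theta j .$$
On this event $G_t\preceq G+\delta^3I\preceq(1+\delta)G$. Therefore
$$\ln\det G\ge\ln\det G_t-\delta j=t(\operatorname{tr}G-j)-D_t-\delta j\ge-53\theta j .$$

The real Gram matrix $U^T\tilde A^T\tilde AU$ equals $(G+\bar G)/2$. By concavity of $\ln\det$, its determinant is at least $\det G\ge e^{-53\theta j}$. Its trace is $\operatorname{tr}G$, so by the arithmetic-geometric mean inequality its determinant is at most $(1+8\theta)^j$. Taking roots gives the first assertion. The second follows from $\|\tilde Ay\|=\|Ay\|$ for real $y$. □

**Remark:** When $k\le s$, the failure probability is $\exp(-\Omega(\theta^2mj))$. This is the rate proved in [17] for a dense Gaussian matrix.

## 5 Proof of the Main Theorem

*Proof.* (of Theorem 1) Set $\theta=\varepsilon/50$ and $s=\lceil10\theta^{-1}\ln n\rceil$. Then $m=O(k/\varepsilon+\varepsilon^{-2}\log n)$. If $m>n$, the identity matrix has all the required properties, so assume $m\le n$.

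Choose the pattern as in Lemma 1 and form $\tilde A$. Obtain $B$ by rounding first the angles and then the nonzero entries to $O(\log n)$ bits, so that each entry changes by at most $n^{-24}$. Only the rounded angles need to be sampled. The matrix $B$ has $2m$ rows and at most $2s$ nonzero entries per column. Since $\delta\ge n^{-11}$, we have $\|B-\tilde A\|\le\sqrt{2sn}\,n^{-24}\le\delta^2$.

Condition on a good pattern. Apply Theorem 4 to the subspace $W$ of each affinely independent set $S\subseteq P$ with $2\le|S|=j+1\le k$. The probability that it fails for some set is at most
$$\sum_{j\ge1}n^{j+1}\cdot4n^{-10j}\le8n^{-8}.$$
If it holds for $W$, then $(1-\delta)\|\tilde Ay\|\le\|By\|\le(1+\delta)\|\tilde Ay\|$ on $W$. Rounding therefore changes the volume of the image of $S$ by a factor between $(1-\delta)^j$ and $(1+\delta)^j$. By (1) and $\delta\le\theta$,
$$1-28\theta\le\left(\frac{\mathrm{vol}(BS)}{\mathrm{vol}(S)}\right)^{1/j}\le1+6\theta .$$
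The total failure probability is at most $n^{-7}+8n^{-8}\le1/n$. □

**Remark:** For $\varepsilon\ge1/n$, the theorem extends to $n$ points in any ambient dimension. First apply a random matrix with one $\pm1$ entry per column and $n^{O(1)}$ rows. With probability $1-n^{-2}$ it preserves all norms in the span of $P$ up to $1\pm\varepsilon/3$ [18]. Then apply Theorem 1 with $\varepsilon/3$, and with $n^{O(1)}$ in place of $n$. The composition has the column sparsity of its second factor.

## 6 Lower Bounds and Sign Matrices

*Proof.* (of Theorem 2) Every $k$ columns of $B$ are linearly independent, so $d\ge k$.

(a) Suppose that every column has at most $s$ nonzero entries. Put $h=\lceil32\varepsilon s\rceil\le s$ and $\rho=\lfloor\varepsilon k\rfloor$. The assumption on $k$ gives $\rho\ge\varepsilon k/2$ and $\rho\ge\ln(n/k)$. It suffices to show that $h>\ln(n/k)/\ln(ed/\rho)$. Assume the contrary, so that in particular $h\le\rho$.

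The squares of the $h$ largest entries of a column, in absolute value, sum to at least $(h/s)(1-\varepsilon)^2\ge16\varepsilon$. A random set of $\rho$ rows contains their positions with probability
$$\binom\rho h\Big/\binom dh\ge\left(\frac\rho{ed}\right)^h\ge\frac kn .$$
Hence some set of $\rho$ rows does so for $k$ columns. Let $G$ be the Gram matrix of these columns. Its $\rho$ largest eigenvalues sum to at least $16\varepsilon k$. Since $\varphi(x)\ge\max\{0,x/2-1\}$, identity (2) gives
$$\operatorname{tr}G-k-\ln\det G\ge8\varepsilon k-\rho\ge7\varepsilon k .$$
But $\operatorname{tr}G\le(1+\varepsilon)^2k$ and $\det G\ge(1-\varepsilon)^{2k}$, so the left side is at most $6\varepsilon k$. This is a contradiction.

(b) Let $h=\lfloor k/2\rfloor\ge k/3$. By linear independence, distinct sets of $h$ columns have distinct sums. Each coordinate of such a sum takes at most $2qh+1\le qk+1$ values. Thus $(qk+1)^d\ge\binom nh\ge(n/k)^{k/3}$. □

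For the rest of the section, $B$ is the sign matrix of Theorem 3. For a $j$-dimensional subspace $W$ with orthonormal basis matrix $U$, put $G=U^TB^TBU$ and $L=(j\ln n)/d$. The ratio $j/\ln(2j)$ is nondecreasing on the positive integers. For $j\le k$, the assumption on $d$ therefore gives

$$\frac jd\le\frac\varepsilon C,\qquad L\le\frac{\varepsilon^2j}C,\qquad L\le\frac{\ln(2j)}C. \tag{8}$$

Constants hidden in $O(\cdot)$ below do not depend on $C$. We show that only $O(L)$ eigenvalues of $G$ are far from $1$, and that none is smaller than $j^{-O(1)}/16$.

**Lemma 5.** *There is an absolute constant $C_2$ such that the following holds for a subspace of any dimension $j$. Let $1\le r\le j$ and $y_r=j/d+L/r$. With probability at least $1-2n^{-10j}$, at most $2(r-1)$ eigenvalues of $G$ differ from $1$ by more than $C_2(\sqrt{y_r}+y_r)$.*

*Proof.* Let $f(X)=\operatorname{tr}(X^T(G-I)X)$, and let $M$ be the maximum of $|f|$ over real $j\times r$ matrices with $\|X\|\le1$. By polarization, the symmetric bilinear form of $f$ is bounded by $2M\|X\|\|X'\|$. Hence $|f(X)-f(X')|\le4M\|X-X'\|$ on this ball. So $M$ is at most twice the maximum of $|f|$ on a $\frac18$-net of the ball, which can be taken of size $17^{jr}\le e^{3jr}$.

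For fixed $X$, the variable $f(X)$ is a centred quadratic form in the signs. Its matrix $d^{-1}I_d\otimes UXX^TU^T$ has operator norm at most $1/d$ and Frobenius norm at most $\sqrt{r/d}$. Apply Lemma 8(a) with $u=3jr+10j\ln n\le10rdy_r$, and take a union bound over the net. With the stated probability, $M\le C_2r(\sqrt{y_r}+y_r)$.

Finally, if $r$ eigenvalues deviated from $1$ by more than $M/r$ in the same direction, their eigenvectors would form a matrix $X$ with $|f(X)|>M$. □

Note that $y_1\le3L$. Let $\mathcal E$ be the event that $\|Bx\|\ge\|x\|/2$ for all $x$ with at most $\lfloor\sqrt k\rfloor$ nonzero coordinates. On a coordinate subspace of that dimension, $y_1\le3\sqrt k(\ln n)/d\le3/C$. Lemma 5 with $r=1$ and a union bound show that, for large $C$, the event $\mathcal E$ fails with probability at most $2n^{-9}$.

**Lemma 6.** *Let $C$ be large enough and let $\dim W=j\le k$. The probability that $\mathcal E$ holds and some unit $x\in W$ has $\|Bx\|<j^{-3}/4$ is at most $3n^{-9j}$.*

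*Proof.* Let $j_0$ be a large absolute constant, chosen before $C$. If $j\le j_0$, then (8) and Lemma 5 with $r=1$ give $G\succeq I/4$ with the required probability. Assume $j>j_0$ and put $h=\lfloor\sqrt j\rfloor$.

Apply Lemma 5 with $r=1$ to each space $W+\mathbb R^T$, where $|T|=h$ and $\mathbb R^T$ is the coordinate subspace of $T$. Its dimension is between $j$ and $2j$, so its parameter $y_1$ is at most $6L\le\ln(2j)$. Except with probability $2n^{-9j}$, the norm of $B$ is at most $j$ on all of these spaces. Call this event $\mathcal E'$.

For a unit vector $x\in W$, let $T$ index its $h$ largest coordinates in absolute value, and let $x'=x-x_T\in W+\mathbb R^T$. Call $x$ *spread* if $\|x'\|>j^{-2}$. On $\mathcal E\cap\mathcal E'$, a vector that is not spread satisfies
$$\|Bx\|\ge\tfrac12(1-j^{-2})-j\cdot j^{-2}\ge\tfrac14 .$$

Now fix a spread $x$, and let $\xi$ be a vector of random signs. If all coordinates of $x$ in $T$ have absolute value at least $j^{-3}$, Lemma 8(b) gives $\Pr[|\langle\xi,x\rangle|<j^{-3}]\le h^{-1/2}$. Otherwise $\|x'\|_\infty<j^{-3}$. Conditioning on the signs in $T$ and using Lemma 8(c) then bounds the same probability by $O(1/j)$. In both cases it is at most $j^{-1/5}$.

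If $\|Bx\|<j^{-3}/2$, this small-ball event occurs in at least half of the rows. That has probability at most $2^dj^{-d/10}\le j^{-d/20}$.

Take a $(j^{-4}/4)$-net of the unit sphere of $W$ of size at most $j^{5j}$. By (8), $j^{5j-d/20}\le n^{-9j}$ when $C$ is large. Outside an event of this probability, on $\mathcal E\cap\mathcal E'$ all net points satisfy $\|Bx\|\ge j^{-3}/2$. As $B$ has norm at most $j$ on $W$, the lemma follows. □

*Proof.* (of Theorem 3) Fix $W$ of dimension $j\le k$. Apply Lemma 8(a) to $d^{-1}I_d\otimes UU^T$ with $u=10j\ln n$. Except with probability $2n^{-10j}$,
$$|\operatorname{tr}G-j|=O(\varepsilon j/\sqrt C).$$
Suppose also that the conclusion of Lemma 5 holds for all $r\le j$, and that $G\succeq I/(16j^6)$.

List the eigenvalues by decreasing distance from $1$. An eigenvalue $g$ in position $2r-1$ or $2r$ has $|g-1|\le C_2(\sqrt{y_r}+y_r)$. Choose an absolute $c>0$ with $C_2(\sqrt{2c}+2c)\le1/2$, and take $C$ so large that $j/d\le c$.

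If $r\ge L/c$, then $|g-1|\le1/2$, and $\varphi(g)\le(g-1)^2=O(y_r)$. For each of the at most $L/c$ remaining values of $r$,
$$\varphi(g)\le|g-1|+\ln(16j^6)=O(L/r+\ln(2j)).$$
Summing over $r$,
$$\sum_a\varphi(g_a)=O\big(j^2/d+L\ln(2j)\big).$$
The last two inequalities in (8) give $L\le\varepsilon\sqrt{j\ln(2j)}/C$, so this sum is $O(\varepsilon j/C)$. By (2), $|\ln\det G|\le\varepsilon j/2$ for large $C$. By (1), this is the required volume estimate.

A union bound over the subsets of $P$, counting the failure of $\mathcal E$ only once, bounds the failure probability by
$$2n^{-9}+\sum_{j\ge1}n^{j+1}(2j+5)n^{-9j}\le1/n .\qquad\square$$

## 7 Discussion

The Gaussian dimension bound for volumes does not depend on rotational invariance or on density. It does depend on the entries: a sparse matrix with $O(\log n)$-bit entries attains it, while for $k=\Theta(\log n)$ and fixed $\varepsilon$ every matrix of signs loses a factor of order $\log n/\log\log n$.

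Two questions remain. First, for fixed $\varepsilon$ our map takes $O(n\log n)$ operations on a dense vector, as a fast transform would, but we have not analysed the particular matrix of Ailon and Chazelle. Second, Theorem 2(a) allows the sparsity to decrease when extra rows are available, and we expect that it does.

**Conjecture.** For each fixed $\varepsilon$ there is a constant $C\ge 2$ such that, whenever $C(k+\log n)\le d\le n$, the volume guarantee of Theorem 1 is attainable with $d$ rows and $O\big(\log n/\log\frac d{k+\log n}\big)$ nonzero entries per column.

A proof along our lines would need exponential moments of $D_t$ of order much larger than $s$, which Lemma 3 does not provide.

## Appendix

### Concentration Bounds

The first lemma is the analogue for a subspace of the quadratic form estimate in [14]. Its proof is the usual decoupling argument.

**Lemma 7.** *In the setting of Section 3, $\Pr[|\operatorname{tr}G-j|>8\theta j]\le2e^{-\theta sj}$.*

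*Proof.* Let $\Pi=UU^T$, and let $\omega=(e^{\mathbf i\alpha_{ri}})$ be the vector of phases, indexed by the edges. Then $X:=\operatorname{tr}G-j=\omega^*H\omega/s$, where $H$ is block diagonal. Its block for row $r$ is the principal submatrix of $\Pi$ on the neighbours of $r$, with the diagonal set to zero. Each block is the difference of two matrices between $0$ and $I$, so $\|H\|\le1$. By (P1), two columns share at most $2\theta s$ rows. Hence
$$\|H\|_F^2=\sum_{i\ne i'}|\Gamma(i)\cap\Gamma(i')|\,\Pi_{ii'}^2\le2\theta sj .$$

Let $J$ be a uniformly random set of edges, and let $H_J$ be the submatrix of $H$ with rows in $J$ and columns outside $J$. As $H$ has zero diagonal,
$$sX/4=\mathbb E_J\operatorname{Re}(\omega_J^*H_J\omega_{J^c}).$$
For a uniform phase $\zeta$, a standard complex Gaussian $g$ and any $z\in\mathbb C$, we have $\mathbb Ee^{\operatorname{Re}(\zeta z)}\le e^{|z|^2/4}=\mathbb Ee^{\operatorname{Re}(gz)}$. Apply Jensen's inequality in $J$, and replace first $\omega_J$ and then $\omega_{J^c}$ by Gaussian vectors. This gives
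$$\mathbb Ee^{\pm sX/4}\le\mathbb E_J\det\left(I-\tfrac14H_J^TH_J\right)^{-1}\le e^{\|H\|_F^2/3}\le e^{\theta sj},$$
where we used $-\ln(1-x)\le4x/3$ on $[0,1/4]$. Markov's inequality completes the proof. □

The following classical inequalities are used only in Section 6.

**Lemma 8.** *Let $\xi$ be a vector of independent uniform signs. There is an absolute constant $C_1$ such that the following hold.*

*(a) (Hanson–Wright, see [21].) For every real symmetric matrix $M$ and $u>0$,*
$$\Pr\left[|\xi^TM\xi-\operatorname{tr}M|>C_1(\|M\|_F\sqrt u+\|M\|u)\right]\le2e^{-u}.$$

*(b) (Erdős [9].) If $h\ge1$ coordinates of a real vector $x$ have absolute value at least $\eta>0$, then $\langle\xi,x\rangle$ lies in any given open interval of length $2\eta$ with probability at most $h^{-1/2}$.*

*(c) (Berry–Esseen.) If $x\ne0$ is real and $\|x\|_\infty\le\eta$, then $\langle\xi,x\rangle$ lies in any given interval of length $2\eta$ with probability at most $C_1\eta/\|x\|$.*
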